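# Nonlinear goal-oriented Bayesian optimal experimental design: exact asymptotics and the limiting density of optimal sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented optimal experimental design (GOOED) places sensors to maximize the expected information gain (EIG) about a quantity of interest (QoI). For nonlinear models with infinite-dimensional parameters the EIG has no closed form, and designs are computed from surrogates. We solve the exact nonlinear problem in the limit of many sensors, for QoIs that depend smoothly on the observed state. We determine the optimal EIG up to an additive $o(1)$, for both batch and fully sequential designs. Optimal batch designs converge to a unique density, an averaged Lewis density of the adjoint states, and two batches attain the sequential optimum. An offline-online algorithm comes within $\varepsilon$ nats of the batch limit using $O(\varepsilon^{-2})$ forward and adjoint solves, with no posterior computation, low-rank approximation or combinatorial search. We verify the hypotheses for contaminant transport with nonlinear reaction and for an elliptic coefficient problem.

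## 1. Introduction

Measurements of a physical system are often taken for the sake of a few predictions, such as the concentration of a pollutant at a building. Bayesian optimal experimental design ranks sensor placements by their EIG, and its goal-oriented form counts only the information about the prediction. For linear partial differential equations (PDEs), Attia, Alexanderian and Saibaba [2] treat this problem by gradient-based optimization. Wu, Chen and Ghattas [25] confine all PDE solves to an offline low-rank approximation, and then select sensors by a swapping search started from leverage scores. The search has no optimality guarantee. Their experiments show the sensors dispersing as the prediction time grows, and they leave nonlinear observation and prediction maps as future work.

In nonlinear problems the EIG is estimated by Laplace approximation [16], Markov chain Monte Carlo [26] or variational bounds [5], or is replaced by the variance of a quadratic model of the QoI [17]. To our knowledge, neither the optimal value nor the optimal designs of the exact criterion have been identified in infinite dimensions.

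The closest theory is in asymptotic statistics. Clarke and Barron [6] expand the information gain for finite-dimensional parameters, and Clarke and Yuan [7] allow finite-dimensional nuisance parameters. Nickl [18] proves Gaussian limits of posteriors for reaction-diffusion equations with uniformly random sensors. Allocation in proportion to sensitivity is classical for variance criteria [12], and adaptive Neyman allocation is known to be efficient for treatment effects [1, 13]. Adjoint sensitivities also guide targeted observations in meteorology [3]. These results do not give the goal-oriented EIG, which requires control of posterior entropy over all designs with an infinite-dimensional nuisance parameter.

**Contributions.** Let $\varphi_m$ be the sensitivity of the QoI $\rho$ to the observed state at parameter $m$. For a scalar QoI with prior entropy $h(\rho)$, we prove that the best placement of $r$ sensors with noise level $\sigma$ has EIG
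$$
\frac12\log\frac{r}{2\pi e\sigma^2}+h(\rho)-\frac12\min_\mu\,\mathbb E\log\int\frac{\varphi_m^2}{\mu}\,dx+o(1),
$$
where $\mu$ ranges over probability densities. The minimizer is unique, and it is the limiting distribution of every asymptotically optimal placement. For sequential designs the minimum moves inside the expectation. Theorem 3.2 proves these statements for vector QoIs and also allows the noise to vanish polynomially. The constants in its hypotheses need only have a logarithmic moment under the prior.

Theorem 3.9 computes the optimal density from a number of prior samples that depends on neither the parameter dimension nor the data dimension. For the linear transport model of [25], the optimal density is a normalized adjoint state, and we prove that it disperses monotonically with the prediction time.

Section 2 fixes the setting, Section 3 contains the general results, and Section 4 applies them to two PDE models.

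## 2. Background

### 2.1. Nonlinear Bayesian inverse problem

Let $\mathcal D$ be a compact metric space of sensor locations with a Borel probability measure $dx$, typically a closed domain with normalized volume. We write $\|\cdot\|_q$ for the norm of $L^q(dx)$. The parameter has a nondegenerate Gaussian prior on a separable Hilbert space $\mathcal M$, with Karhunen–Loève expansion
$$
m=m_{\rm pr}+\sum_{j\ge1}\theta_je_j,\qquad \theta_j\ \text{independent }\mathcal N(0,1).
$$
For a finite index set $I$ and $t\in\mathbb R^I$, we abbreviate $m+\sum_{j\in I}t_je_j$ to $m+t$.

The state is $u=F(m)$ and the QoI is $\rho=P(m)$, where $F:\mathcal M\to C(\mathcal D)$ and $P:\mathcal M\to\mathbb R^p$ are continuously differentiable. The data are
$$
y_i=u(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,r,
$$
with independent standard Gaussian $\epsilon_i$. We put $\tau=r/\sigma^2$.

### 2.2. Bayesian optimal experimental design

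#### 2.2.1. Expected information gain

Let $Y$ consist of the data and any independent random seed used by the experimenter. The goal-oriented EIG $\Psi$ is the mutual information between $\rho$ and $Y$. When $\rho$ has finite differential entropy $h(\rho)$,
$$
\Psi=h(\rho)+\mathbb E\log f(\rho\mid Y),\tag{2.1}
$$
where $f$ is the posterior density of $\rho$. By Gibbs' inequality, any other family of densities $f(\cdot\mid Y)$ makes the right side no larger.

#### 2.2.2. Sensor placement

A *batch design* is a list $(x_1,\dots,x_r)\in\mathcal D^r$. Its empirical measure is $r^{-1}\sum_i\delta_{x_i}$. In a *sequential design*, $x_i$ is a measurable function of the seed and $y_1,\dots,y_{i-1}$. The suprema of $\Psi$ over the two classes are $\Psi_r^{\rm batch}$ and $\Psi_r^{\rm seq}$. The set $\mathcal P$ of probability measures on $\mathcal D$ is compact under weak convergence.

## 3. Goal-oriented optimal experimental design

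### 3.1. Adjoint states

**Assumption 3.1.** There are exponents $0<\beta\le1$ and $\gamma>1/(2\beta)$, and a measurable function $\Lambda:\mathcal M\to\{1,2,\dots\}$ with $\mathbb E\log\Lambda(m)<\infty$, such that the following hold for all $m,m'$.

- **(A1)** There is a jointly measurable *adjoint state* $\varphi_m:\mathcal D\to\mathbb R^p$ with $|\varphi_m|\le\Lambda(m)$ and $DP(m)e=\int\varphi_m\,DF(m)e\,dx$ for all $e\in\mathcal M$. It satisfies
$$
\Big|P(m')-P(m)-\int\varphi_m\,(F(m')-F(m))\,dx\Big|\le\Lambda(m)\Lambda(m')\,\|F(m')-F(m)\|_2^{1+\beta}.
$$
- **(A2)** There is an orthonormal sequence $(\chi_j)$, independent of $m$, with $\sum_{j\le l}\chi_j^2\le C_0l$. The projections $\Pi_l$ onto its first $l$ elements satisfy $\|F(m)-\Pi_lF(m)\|_2\le\Lambda(m)(l+1)^{-\gamma}$ for all $l\ge0$.
- **(A3)** The range of $DF(m)$ is dense in $C(\mathcal D)$.
- **(A4)** We have $|P(m)|\le\Lambda(m)$. There is a measurably chosen set $I(m)\subset\{1,\dots,\Lambda(m)\}$ of $p$ indices such that, for $t,t'\in\mathbb R^{I(m)}$ of norm at most $1/\Lambda(m)$,
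$$
|P(m+t)-P(m+t')|\ge\frac{|t-t'|}{\Lambda(m)},\qquad \|F(m+t)-F(m)\|_\infty\le\Lambda(m)|t|.
$$

Condition (A1) says that the QoI is a smooth function of the observed state, as a forecast is. The parameter itself need not be stably identifiable. For PDE models, $\varphi_m$ costs one forward solve and $p$ adjoint solves. Condition (A2) is spectral decay of the state, (A3) is approximate controllability, and (A4) excludes degenerate QoIs.

The noise level may depend on $r$. We assume throughout that
$$
C^{-1}r^{-\alpha}\le\sigma\le C\qquad\text{for some }0\le\alpha<\gamma.\tag{3.1}
$$

For a finite measure $\mu$, write $\mu(x)$ for the density of its absolutely continuous part, and define
$$
V_m(\mu)=\int\frac{\varphi_m\varphi_m^T}{\mu(x)}\,dx,\qquad J_m(\mu)=\log\det V_m(\mu),\qquad\Phi(\mu)=\mathbb E\,J_m(\mu).
$$
Here $0/0=0$, and $J_m(\mu)=+\infty$ if $\int|\varphi_m|^2/\mu=\infty$. For $c>0$,
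$$
\mu(x)\ge c\,\mu'(x)\ \text{a.e.}\quad\Longrightarrow\quad J_m(\mu)\le J_m(\mu')-p\log c.\tag{3.2}
$$

### 3.2. Expected information gain for many sensors

**Theorem 3.2.** *Under Assumption 3.1 and (3.1), the entropy $h(\rho)$ is finite. Put*
$$
c_r=\frac p2\log\frac{\tau}{2\pi e}+h(\rho).
$$
*The following hold as $r\to\infty$.*

**(a)** *The functional $\Phi$ has a unique minimizer $\mu^*$ in $\mathcal P$. It is a density and satisfies*
$$
\mu^*(x)^2=\frac1p\,\mathbb E\big[\varphi_m(x)^TV_m(\mu^*)^{-1}\varphi_m(x)\big]\quad\text{a.e.}\tag{3.3}
$$
*The batch optimum is*
$$
\Psi_r^{\rm batch}=c_r-\tfrac12\Phi(\mu^*)+o(1).
$$
*If a sequence of batch designs has EIG $\Psi_r^{\rm batch}-o(1)$, its empirical measures converge weakly to $\mu^*$.*

**(b)** *If $x_1,x_2,\dots$ are drawn independently from a density $\mu$ bounded away from zero, then $\Psi(x_1,\dots,x_r)-c_r\to-\frac12\Phi(\mu)$ in $L^1$ over the draws.*

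**(c)** *The sequential optimum is*
$$
\Psi_r^{\rm seq}=c_r-\tfrac12\,\mathbb E\min_{\mu\in\mathcal P}J_m(\mu)+o(1).
$$
*It is attained up to $o(1)$ with two batches, the first of size $o(r)$.*

When $\varphi_m$ does not depend on $m$, equation (3.3) defines the Lewis density [15] of the subspace of $L^1$ spanned by the components of $\varphi$.

*Proof.* We use the following form of Stam's inequality [23]; see also [10].

**Proposition 3.3.** *Let $w$ be a compactly supported density on $\mathbb R^p$ with $\sqrt w\in C^1$, and let $\mathcal I(w)=4\int\nabla\sqrt w\,\nabla\sqrt w^{\,T}$ be its Fisher information matrix. Then*
$$
h(w)\ge\tfrac p2\log(2\pi e)-\tfrac12\log\det\mathcal I(w).
$$

By concavity of $\log\det$, the same bound holds for a conditional entropy, with the mean Fisher information of the conditional densities. This is Efroimovich's inequality [11].

We first study the limiting functional. Let $A_m\in\mathbb R^{p\times k}$ have columns $DP(m)e_j$, and let $g_m(x)\in\mathbb R^k$ have entries $(DF(m)e_j)(x)$, for $j\le k$. Define
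$$
H_m(\mu)=\int g_mg_m^T\,d\mu+\frac{\mathbf I}{k},\qquad V_m^k(\mu)=A_mH_m(\mu)^{-1}A_m^T,\qquad J_m^k=\log\det V_m^k.
$$

**Lemma 3.4.** *For $k\ge\Lambda(m)$, the function $J_m^k$ is continuous on $\mathcal P$ and*
$$
V_m^k(\mu)\succeq\frac{\mathbf I}{2\Lambda(m)^4}.\tag{3.4}
$$
*As $k\to\infty$, we have $J_m^k\uparrow J_m$ on $\mathcal P$, and $V_m^k\uparrow V_m$ wherever $J_m$ is finite. Consequently $J_m$ is lower semicontinuous and $\min J_m^k\uparrow\min J_m$.*

*Proof.* For $a\in\mathbb R^p$,
$$
a^TV_m^k(\mu)a=\sup_{t\in\mathbb R^k}\Big\{2a^TA_mt-\int(g_m^Tt)^2\,d\mu-\frac{|t|^2}{k}\Big\}.
$$
Restricting $t$ to the coordinates $I(m)$ and using (A4) gives (3.4). Continuity follows because $g_m$ is continuous on $\mathcal D$. By (A1) and (A3), the supremum increases with $k$ to
$$
s=\sup_{v\in C(\mathcal D)}\Big\{2\int(a^T\varphi_m)v\,dx-\int v^2\,d\mu\Big\}\le\int\frac{(a^T\varphi_m)^2}{\mu(x)}\,dx.
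$$
If $s<\infty$, the Riesz theorem gives $w\in L^2(\mu)$ with $\int w^2d\mu\le s$ and $w\,d\mu=a^T\varphi_m\,dx$. Then $w(x)\mu(x)=a^T\varphi_m(x)$ a.e., so the last inequality is an equality.

If $\int|\varphi_m|^2/\mu=\infty$, the trace of $V_m^k$ diverges, and by (3.4) so does its determinant. The final assertions hold for any increasing sequence of continuous functions on a compact space. ∎

**Lemma 3.5.** *For any law of $m$ with $\mathbb E\log\Lambda<\infty$, the functional $\Phi$ has a unique minimizer in $\mathcal P$. It is a density and solves (3.3).*

*Proof.* By Lemma 3.4 and Fatou's lemma, $\Phi$ is bounded below and lower semicontinuous. It is finite at $dx$, so it has a finite minimum. A minimizer has no singular part, since discarding that part and renormalizing would decrease $\Phi$ by (3.2).

The Cauchy–Binet formula gives
$$
\det V_m(\mu)=\frac1{p!}\int_{\mathcal D^p}\frac{\det[\varphi_m(x_1),\dots,\varphi_m(x_p)]^2}{\mu(x_1)\cdots\mu(x_p)}\,dx_1\cdots dx_p.
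$$
Hence two minimizers satisfy $\Phi(\sqrt{\mu\mu'})\le\frac12\Phi(\mu)+\frac12\Phi(\mu')$, by Cauchy–Schwarz. If they differ, then $\int\sqrt{\mu\mu'}<1$, and renormalizing contradicts minimality.

For bounded $v$, the function $t\mapsto\Phi(\mu^*e^{tv})+p\log\int\mu^*e^{tv}$ is minimal at $t=0$. The difference quotients of $J_m(\mu^*e^{tv})$ are bounded by $p\|v\|_\infty$, so we may differentiate under the expectation. This gives (3.3) where $\mu^*>0$. Where $\mu^*=0$, finiteness of $\Phi(\mu^*)$ forces $\varphi_m=0$ a.e., for almost every $m$. ∎

The next lemma shows that a rare set of parameters contributes little to the EIG beyond its leading term, whatever the design.

**Lemma 3.6.** *For a measurable family of densities $f(\cdot\mid Y)$ on $\mathbb R^p$, put*
$$
\imath=\log f(\rho\mid Y)-\frac p2\log\frac\tau{2\pi e}.
$$
*The positive parts $\imath^+$ are uniformly integrable over all $f$, all sequential designs, and all $r,\sigma$ with $\tau\ge1$. Moreover, $\rho$ has a density with finite entropy.*

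*Proof.* Let $\Theta=1+\sup_j|\theta_j|/j$, which is integrable. Fix an integer $q$ and a $p$-element set $I\subset\{1,\dots,q\}$, and let $\mathcal E=\{\Lambda(m)=q,\ I(m)=I\}$. Freeze the coordinates outside $I$, and tile $\mathbb R^I$ by cubes $Q$ of diameter $1/(q\sqrt\tau)$. Their volume is $|Q|=(q\sqrt{p\tau})^{-p}$.

For $m\in\mathcal E$, let $m^\circ$ be the center of its cube, and let $\mathcal L$ be the likelihood ratio of $Y$ under $m$ against $m^\circ$. By (A4), the differences $d_i=(F(m)-F(m^\circ))(x_i)$ satisfy $|d_i|\le\tau^{-1/2}$. Given $m$ and the past, the $i$th factor of $\mathcal L$ has mean $\exp(d_i^2/\sigma^2)\le e^{1/r}$. Thus $\mathbb E[\mathcal L\mid m]\le e$.

If $Q$ meets $\mathcal E$, then by (A4) the map $P$ is injective on $Q$, with Jacobian at least $q^{-p}$. Therefore
$$
\int_Qf(P(m)\mid y)\,d\theta_I\le q^p\qquad\text{for every }y.
$$
The Gaussian density at $\theta_I$ exceeds its average over $Q$ by a factor of at most $e^{|\theta_I|/q+1/2}\le e^{\sqrt p\,\Theta}$. Division by $\mathcal L$ replaces the law of $Y$ by its law under $m^\circ$, which is fixed on each cube. Summing over cubes and integrating over the frozen coordinates gives
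$$
\mathbb E\big[1_{\mathcal E}\,e^{\imath-\sqrt p\,\Theta}\mathcal L^{-1}\big]\le\Big(\frac{2\pi e}\tau\Big)^{p/2}\frac{q^p}{|Q|}=(2\pi ep)^{p/2}q^{2p}.
$$
There are at most $q^p$ sets $I$ for each $q$. Hence $Z=e^{\imath-\sqrt p\,\Theta}\mathcal L^{-1}\Lambda^{-3p-2}$ has mean at most $2(2\pi ep)^{p/2}$. We have
$$
\imath^+\le\log^+Z+\log^+\mathcal L+\sqrt p\,\Theta+(3p+2)\log\Lambda.
$$
The first two terms have uniformly exponential tails, and the last two are fixed integrable variables. This proves uniform integrability.

The same change of variables shows that $\rho$ charges no Lebesgue null set. Taking $f$ to be its prior density gives $h(\rho)>-\infty$. Finally, $\mathbb E\log(1+|\rho|)<\infty$ gives $h(\rho)<\infty$. ∎

**Lemma 3.7 (upper bound).** *Every sequence of sequential designs satisfies*
$$
\limsup(\Psi-c_r)\le-\tfrac12\,\mathbb E\min J_m.
$$
*Batch designs whose empirical measures converge to $\mu$ satisfy $\limsup(\Psi-c_r)\le-\frac12\Phi(\mu)$.*

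*Proof.* Take $f$ to be the posterior density, so that $\Psi-c_r=\mathbb E\,\imath$. We reveal side information that reduces the problem to a nearly linear one in finitely many variables.

*Step 1: localization.* Fix $k$, $\delta>0$ and $\eta\in(0,1)$. Let $\xi\in\mathbb R^k$ be independent of everything else, with a density supported in the unit ball whose square root is smooth. Put $\bar m=m+\delta\xi$, and write $\theta$ and $\bar\theta$ for the first $k$ coordinates of $m$ and $\bar m$. Given $\bar m$, the parameter lies in the ball
$$
\mathcal B=\{\bar m+t:t\in\mathbb R^k,\ |t|\le\delta\}.
$$
The conditional density $w$ of $\theta$ has a smooth square root. Its Fisher information $\mathcal I(w)$ is continuous in $\bar\theta$, hence bounded for $|\bar\theta|\le1/\delta$.

Call $\bar m$ *good* if $|\bar\theta|\le1/\delta$ and the following hold for all $\nu\in\mathcal P$ and $m'\in\mathcal B$:

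1. $V^k_{\bar m}(\nu)\succeq\mathbf I/(4k^4)$;
2. $\|A_{m'}B(\nu)-\mathbf I\|\le\eta$, where $B(\nu)=H_{\bar m}(\nu)^{-1}A_{\bar m}^TV^k_{\bar m}(\nu)^{-1}$;
3. $\int g_{m'}g_{m'}^T\,d\nu\preceq H_{\bar m}(\nu)-\mathbf I/(2k)$;
4. $J^k_{m'}(\nu)\le J^k_{\bar m}(\nu)+\eta$.

Let $\mathcal G$ be the event that $\bar m$ is good. It does not depend on the design. The map $m'\mapsto(A_{m'},H_{m'}(\nu))$ is continuous uniformly in $\nu$, and $A_{\bar m}B(\nu)=\mathbf I$. By (3.4), if $\Lambda(m)\le k$, then $\bar m$ is good for all sufficiently small $\delta$.

*Step 2: the bound for a good $\bar m$.* Condition on a good $\bar m$. Let $\bar\mu$ be the conditional mean of the empirical measure, and put $B=B(\bar\mu)$. Use the linear coordinates
$$
t=A_{\bar m}\theta\in\mathbb R^p,\qquad s=\theta-Bt\in\ker A_{\bar m}.
$$
The locations are functions of $Y$. Hence the gradient of the log density of $t$ given $(s,Y)$ is
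$$
B^T\Big(\nabla\log w(\theta)+\sigma^{-1}\sum_ig_m(x_i)\epsilon_i\Big).
$$
Given $m$, the sum is a martingale. By condition 3, applied to the empirical measure and then averaged, the second moment of this gradient is at most
$$
B^T\Big(\mathcal I(w)+\tau H_{\bar m}(\bar\mu)-\frac\tau{2k}\mathbf I\Big)B\preceq\tau B^TH_{\bar m}(\bar\mu)B=\tau\,V^k_{\bar m}(\bar\mu)^{-1}.
$$
The inequality holds for large $r$, uniformly over good $\bar m$. Proposition 3.3 gives
$$
h(t\mid s,Y)\ge\frac p2\log\frac{2\pi e}\tau+\frac12J^k_{\bar m}(\bar\mu).
$$
For fixed $s$, the variable $t$ ranges over a convex set. On that set, condition 2 makes $t\mapsto\rho$ injective with Jacobian at least $(1-\eta)^p$. Thus $h(\rho\mid s,Y)\ge h(t\mid s,Y)+p\log(1-\eta)$, and Gibbs' inequality yields
$$
\mathbb E[\imath\mid\bar m]\le-\tfrac12J^k_{\bar m}(\bar\mu)-p\log(1-\eta).\tag{3.5}
$$

*Step 3: passage to the limit.* Put $\lambda=p\log(4\Lambda(m)^4)$, which is positive and integrable. Condition 4 when $\Lambda\le k$, and condition 1 otherwise, give
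$$
1_{\mathcal G}\,J^k_{\bar m}(\bar\mu)\ge1_{\mathcal G\cap\{\Lambda\le k\}}\big(J_m^k(\bar\mu)+\lambda\big)-\lambda-\eta.
$$
Combining this with (3.5), for large $r$,
$$
\Psi-c_r\le-\tfrac12\mathbb E\big[1_{\mathcal G\cap\{\Lambda\le k\}}(J_m^k(\bar\mu)+\lambda)\big]+\tfrac12(\mathbb E\lambda+\eta)-p\log(1-\eta)+\mathbb E[\imath^+1_{\mathcal G^c}].
$$
The first integrand is nonnegative by (3.4). For sequential designs, use $J_m^k(\bar\mu)\ge\min J_m^k$. For batch designs, $\bar\mu$ is the empirical measure, so $J_m^k(\bar\mu)\to J_m^k(\mu)$ when $\Lambda\le k$.

Now let $r\to\infty$, $\delta\to0$, $k\to\infty$ and $\eta\to0$, in this order. Fatou's lemma and Lemma 3.4 handle the first term. The last term vanishes by Lemma 3.6, because $\limsup_{\delta\to0}\mathbb P(\mathcal G^c)\le\mathbb P(\Lambda>k)$. ∎

The lower bound uses a one-step estimator [24]. We start it from a posterior sample, so that the point of linearization has exactly the prior law. No continuity of $m\mapsto\varphi_m$ is then needed.

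**Lemma 3.8 (lower bound).** *Let $\nu$ be a density and $(\mu_m)$ a measurable family of densities, all bounded below by some $c>0$. There is $r_0=o(r)$ with the following property. Draw $r_0$ pilot sensors independently from $\nu$, draw $\hat m$ from the resulting posterior, and draw the remaining sensors independently from $\mu_{\hat m}$. Then*
$$
\liminf(\Psi-c_r)\ge-\tfrac12\,\mathbb E J_m(\mu_m).
$$

*Proof.* *Step 1: the pilot.* Put
$$
l_*=\min\{r,\tau^{\beta/(1+\beta)}\},\qquad d_*=l_*/\tau=\min\{\sigma^2,\tau^{-1/(1+\beta)}\}.
$$
Choose $\zeta<1$ with $\zeta\gamma>\max\{\alpha,1/(2\beta)\}$. Set $l=\lceil l_*^\zeta\rceil$, $M=\lfloor r/\log r\rfloor$ and $\vartheta=C_0l/(cM)$.

By (3.1), $l_*$ grows at least as a power of $r$, and $\tau=o(l_*^{1+2\zeta\gamma})$ in both cases of the minimum. It follows that
$$
l^{-2\gamma}=o(d_*),\qquad\vartheta\sigma^2=o(d_*),\qquad\vartheta=O(r^{\zeta-1}\log r).
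$$
Since $d_*\ge1/\tau$ for large $r$, we can fix an integer $j_0$ with $\vartheta^{j_0}=o(d_*)$. Take $r_0=j_0M$.

We estimate the state by repeated Monte Carlo correction, as in [14]. Starting from $\hat u_0=0$, and using a fresh group of $M$ pilot sensors at each step, set
$$
\hat u_{j+1}=\hat u_j+\frac1M\sum_i\frac{y_i-\hat u_j(x_i)}{\nu(x_i)}\sum_{b\le l}\chi_b(x_i)\chi_b.
$$
Given $m$ and the previous groups, this has mean $\Pi_lu$ and variance at most $\vartheta(\|u-\hat u_j\|_2^2+\sigma^2)$. By (A2), the estimator $\hat u=\hat u_{j_0}$ therefore satisfies, for large $r$,
$$
\mathbb E\big[\|u-\hat u\|_2^2\mid m\big]\le\vartheta^{j_0}\Lambda^2+2\big(\Lambda^2l^{-2\gamma}+\vartheta\sigma^2\big)\le\Lambda^2\,o(d_*),
$$
uniformly in $m$.

The pairs $(m,\hat u)$ and $(\hat m,\hat u)$ have the same law. Write $\hat\Lambda=\Lambda(\hat m)$ and $v=F(m)-F(\hat m)$. The triangle inequality gives
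$$
\|v\|_2^2\le(\Lambda\hat\Lambda)^2d_*W,\qquad\mathbb EW\to0,\tag{3.6}
$$
where $W=2d_*^{-1}\big(\Lambda^{-2}\|F(m)-\hat u\|_2^2+\hat\Lambda^{-2}\|F(\hat m)-\hat u\|_2^2\big)$.

*Step 2: the estimator.* Summing over the other $r_1=r-r_0$ sensors, define
$$
\hat\rho=P(\hat m)+\frac1{r_1}\sum_i\frac{\varphi_{\hat m}(x_i)}{\mu_{\hat m}(x_i)}\big(y_i-F(\hat m)(x_i)\big),\qquad Z=\frac{\sqrt{r_1}}\sigma\,\hat V^{-1/2}(\hat\rho-\rho),
$$
where $\hat V=V_{\hat m}(\mu_{\hat m})$. Split $Z=Z_0+Z_1$, with $Z_0$ the contribution of the noise at these sensors. Then $\mathbb E|Z_0|^2=p$.

The term $Z_1$ comes from the centered Monte Carlo error for $\int\varphi_{\hat m}v\,dx$ and from the remainder in (A1). By (3.4) and (3.6), its second moment given $m$, $\hat m$ and the pilot is at most
$$
2\hat\Lambda^4\Big(\frac{\hat\Lambda^2\|v\|_2^2}{c\sigma^2}+\tau(\Lambda\hat\Lambda)^2\|v\|_2^{2+2\beta}\Big)\le C(\Lambda\hat\Lambda)^{10}(W+W^{1+\beta})=:X.
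$$
Since $\hat\Lambda$ has the law of $\Lambda$, we have $X\to0$ in probability. Also $\log(1+X)\le C'+10\log(\Lambda\hat\Lambda)+2W$, which is uniformly integrable. Jensen's inequality now gives
$$
\mathbb E\log(1+|Z_1|^2)\to0.\tag{3.7}
$$

*Step 3: the information.* Let $w$ be the mixture, with weights $1-\eta$ and $\eta$, of the standard Gaussian density and the density proportional to $(1+|z|^2)^{-p}$. If $|Z_1|\le\eta$, then
$$
-\log w(Z)\le-\log(1-\eta)+\tfrac p2\log2\pi+\tfrac12(|Z_0|+\eta)^2.
$$
Otherwise $-\log w(Z)\le C_\eta+p\log(1+|Z_0|^2)+p\log(1+|Z_1|^2)$. This second case contributes $o(1)$ to the mean, by (3.7) and $\mathbb E|Z_0|^2=p$. Therefore
$$
\limsup_{\eta\to0}\,\limsup_{r\to\infty}\,\mathbb E[-\log w(Z)]\le\tfrac p2\log(2\pi e).
$$
Include the seed used to draw $\hat m$ in $Y$. Then $(r_1/\sigma^2)^{p/2}(\det\hat V)^{-1/2}w(Z)$ is a density in $\rho$ determined by $Y$. Insert it in (2.1) and apply Gibbs' inequality. The lemma follows because $r_1/r\to1$ and $\mathbb E\log\det\hat V=\mathbb EJ_m(\mu_m)$. ∎

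We can now prove the theorem.

**Part (a).** Take $\nu=\mu_m=\mu$ in Lemma 3.8. The locations are then independent draws from $\mu$, and $\hat m$ serves only in the analysis. The lemma bounds the mean EIG of these batch designs, and hence $\Psi_r^{\rm batch}$, from below. With $\mu=(1-\eta)\mu^*+\eta$ and $\eta\to0$, inequality (3.2) gives
$$
\liminf(\Psi_r^{\rm batch}-c_r)\ge-\tfrac12\Phi(\mu^*).
$$
Now take designs with EIG $\Psi_r^{\rm batch}-o(1)$. Every subsequence has a further subsequence whose empirical measures converge to some $\mu$. Along it, Lemma 3.7 gives $\limsup(\Psi-c_r)\le-\frac12\Phi(\mu)$. By Lemma 3.5, $\mu=\mu^*$, and the expansion follows.

**Part (b).** Let $X_r=\Psi(x_1,\dots,x_r)-c_r+\frac12\Phi(\mu)$. The empirical measures converge to $\mu$ almost surely, so $\limsup X_r\le0$ almost surely by Lemma 3.7. By (a), $X_r$ is bounded above by a constant, so $\mathbb EX_r^+\to0$. Lemma 3.8 gives $\liminf\mathbb EX_r\ge0$. Hence $\mathbb E|X_r|\to0$.

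**Part (c).** The upper bound is Lemma 3.7. On the set of densities bounded below by $\eta$, each $J_m$ is continuous in $L^1$. Choosing from a countable dense subset and using (3.2), we obtain a measurable family $\mu_m\ge\eta$ with
$$
J_m(\mu_m)\le\min J_m-p\log(1-\eta)+\eta.
$$
Apply Lemma 3.8 with $\nu=1$, and let $\eta\to0$ sufficiently slowly with $r$. ∎

We remark that (3.1) cannot be extended to $\alpha>\gamma$. On the circle, take $\mathcal M=H^\gamma$, $F(m)=m$, $P(m)=\int m$, and $e_j=j^{-\gamma'-1/2}\chi_j$ in the trigonometric basis, with $\gamma<\gamma'<\alpha$. Even exact data leave a posterior variance of order at least $r^{-2\gamma'-1}$ [22]. For $\sigma=r^{-\alpha}$ this gives $\Psi_r^{\rm batch}-c_r\to-\infty$.

### 3.3. Offline-online decomposition

Theorem 3.2 reduces batch design to minimizing $\Phi$, which involves only prior samples of the adjoint state. Suppose that, for a constant $K$ and a reference density $\mu_0$ bounded away from zero,
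$$
|a^T\varphi_m(x)|\le K\mu_0(x)\,\|a^T\varphi_m\|_1\qquad\text{for all }a,m\text{ and a.e. }x.\tag{3.8}
$$
Integration shows that $K\ge1$. The following algorithm is a regularized and averaged form of the Lewis weight iteration of Cohen and Peng [8].

**Algorithm 1.**

1. *Offline.* Draw $m_1,\dots,m_N$ from the prior and compute $\varphi_{m_1},\dots,\varphi_{m_N}$.
2. *Online.* Write $\ell_i(\mu)=\varphi_{m_i}^TV_{m_i}(\mu)^{-1}\varphi_{m_i}$. Starting from $\mu_0$, apply $j$ times the map
$$
\mathcal T\mu=\Bigg(\frac{K^2\mu_0^2+\sum_{i=1}^N\ell_i(\mu)}{p(N+1)}\Bigg)^{1/2}.
$$
3. Normalize the result to a density $\hat\mu$, and draw the $r$ sensors independently from $\hat\mu$.

**Theorem 3.9.** **(a)** *Under Assumption 3.1 and (3.8), if $N+1\ge K^2/p$, then*
$$
\mathbb E\,\Phi(\hat\mu)-\Phi(\mu^*)\le K\sqrt{\frac p{N+1}}+\frac{p\log K}{2^j}.\tag{3.9}
$$
*In particular, let $0<\varepsilon\le1$, $N\ge pK^2/\varepsilon^2$ and $2^j\ge p\log K/\varepsilon$. As $r\to\infty$, the shortfall of Algorithm 1 from $\Psi_r^{\rm batch}$ converges in probability to a limit whose mean is at most $\varepsilon$.*

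**(b)** *Let $p=1$, $K\ge2$ and $N\ge K^2$. For every rule that computes a density $\hat\mu$ from $N$ independent samples of $\varphi$, there is a law of $\varphi$ on $\mathcal D=[0,1]$, satisfying (3.8) with $\mu_0=1$, for which $\mathbb E\Phi(\hat\mu)-\min\Phi\ge K/(20\sqrt N)$.*

*Proof.* (a) Add an independent sample $m_0$, and let $\tilde\mu\in\mathcal P$ minimize $\sum_{i=0}^NJ_{m_i}$. By Lemma 3.5,
$$
\tilde\mu^2=\frac1{p(N+1)}\sum_{i=0}^N\ell_i(\tilde\mu).
$$
Cauchy–Schwarz gives $a^TV_{m_i}(\tilde\mu)a\ge\|a^T\varphi_{m_i}\|_1^2$. By (3.8),
$$
\ell_i(\tilde\mu)=\sup_{a\ne0}\frac{(a^T\varphi_{m_i})^2}{a^TV_{m_i}(\tilde\mu)a}\le K^2\mu_0^2.
$$
The regularizing term in $\mathcal T$ thus dominates the missing sample. We obtain $\mathcal T\tilde\mu\ge\tilde\mu$ and $\mu_0\ge\tilde\mu/K$. The map $\mathcal T$ preserves order, and $\mathcal T(c\mu)\ge\sqrt c\,\mathcal T\mu$ for $0<c\le1$. By induction, the iterates $\mu_j=\mathcal T^j\mu_0$ satisfy
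$$
\mu_j\ge K^{-2^{-j}}\tilde\mu.
$$

To bound their mass, put $b=K/\sqrt{p(N+1)}\le1$. We have $\mu_j\ge b\mu_0$ and $\int\ell_i(\mu_j)/\mu_j=p$, so
$$
\Big(\int\mu_{j+1}\Big)^2\le\int\mu_j\int\frac{\mu_{j+1}^2}{\mu_j}\le(1+b)\int\mu_j.
$$
Hence $\int\mu_j\le1+b$ for all $j$. By (3.2),
$$
J_{m_0}(\hat\mu)\le J_{m_0}(\tilde\mu)+pb+p\,2^{-j}\log K.
$$

The same argument applies when any one of the $N+1$ samples is left out. Average the resulting inequalities, use $\sum_iJ_{m_i}(\tilde\mu)\le\sum_iJ_{m_i}(\mu^*)$, and take expectations. Each left-out sample is independent of the corresponding output, so this gives (3.9).

Since $\hat\mu$ is bounded away from zero, Theorem 3.2 identifies the limiting shortfall as $\frac12(\Phi(\hat\mu)-\Phi(\mu^*))$.

(b) Let $A=[0,\frac12]$, and split the rest of $[0,1]$ into $65N$ equal intervals $B_i$. Choose a uniformly random set $S$ of $4N$ indices. Given $S$, let $\varphi=2\cdot1_A+K1_{B_i}$ with $i$ uniform in $S$.

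Put $\delta=K/(130N)$. Then $J(\mu)\ge\log(1/\mu(A)+\delta^2/\mu(B_i))\ge0$. By convexity in $\mu(B_i)$, the least possible average of $J$ over an index set $U$ is $2\log(1+\delta\sqrt{|U|})$. With $z=\delta\sqrt N\le1/130$, this gives $\min\Phi=2\log(1+2z)$.

Given the samples, a fresh index is unseen with probability at least $3/4$. In that case it is uniform on a set of at least $64N$ indices. The excess, averaged over $S$, is therefore at least
$$
\tfrac32\log(1+8z)-2\log(1+2z)\ge8z-48z^2\ge7z\ge\frac K{20\sqrt N}.
$$
Some choice of $S$ attains at least this average. ∎

## 4. Applications

### 4.1. Model settings

**Contaminant transport.** Let $\mathcal D$ be the closure of a bounded connected Lipschitz domain in $\mathbb R^n$, with $n\le3$. Consider
$$
u_t-\kappa\Delta u+\boldsymbol v\cdot\nabla u=R(u),\qquad u(0)=m,\qquad\nabla u\cdot\boldsymbol n=0\ \text{on }\partial\mathcal D.\tag{4.1}
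$$
Here $\kappa>0$, and $\boldsymbol v$ is steady, bounded, divergence-free and tangent to the boundary. The reaction $R\in C^2$ has bounded first and second derivatives. The prior is any nondegenerate Gaussian measure on $L^2$. For $t_{\rm pred}\ge T>0$, set
$$
F(m)=u(T),\qquad P(m)=\int\psi\,u(t_{\rm pred})\,dx,
$$
where $\psi:\mathcal D\to\mathbb R^p$ is bounded and has linearly independent components. The model of [25] has $R=0$ and $\psi$ a normalized indicator function. For general $R$, both $F$ and $P$ are nonlinear.

**An elliptic coefficient problem.** On the $n$-dimensional torus, let $u=F(m)$ solve
$$
-\Delta u+e^mu=1,\tag{4.2}
$$
and let $P(m)=\int\psi\,m\,dx$, where $\psi$ is smooth and has linearly independent components. The prior is any nondegenerate Gaussian measure on $H^s$, with $s>2+n/2$.

**Proposition 4.1.** *Model (4.1) satisfies Assumption 3.1 with $\beta=1$ and any $\gamma\in(1/2,2/n)$. It also satisfies (3.8) with $\mu_0=1$ and some finite $K$. Model (4.2) satisfies Assumption 3.1 with $\beta=(s-2)/(s+2)$ and $\gamma=(s+2)/n$.*

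The proof is in Appendix A.

### 4.2. Optimal designs

By Theorem 3.2 and the uniqueness in Lemma 3.5, sequential design has no limiting advantage exactly when the Lewis density of $\varphi_m$ is almost surely independent of $m$. For $p=1$ that density is $\mu_m=|\varphi_m|/\|\varphi_m\|_1$, and
$$
\Psi_r^{\rm seq}-\Psi_r^{\rm batch}\longrightarrow\frac12\min_{\mu\in\mathcal P}\mathbb E\log\int\frac{\mu_m^2}{\mu}\,dx.\tag{4.3}
$$
The minimum is the Augustin–Csiszár information of order two [9] between the parameter and a location drawn from $\mu_m$.

Now consider (4.1) with $p=1$ and $\psi\ge0$, normalized by $\int\psi=1$. Let $S(t)$ be the solution semigroup without reaction, and put
$$
\mu^\circ=S(t_{\rm pred}-T)^*\psi.
$$
If $R=0$, then $\mu^*=\mu^\circ$ for every admissible prior, and
$$
\Psi_r^{\rm batch}=\frac12\log\frac{r\operatorname{Var}(\rho)}{\sigma^2}+o(1).
$$
One adjoint solve therefore gives the limiting optimal design.

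The operators $S(t)^*$ are positive and preserve constants and integrals. By Jensen's inequality, $\int G(\mu^*)\,dx$ is nonincreasing in $t_{\rm pred}$ for every convex $G$. By the Poincaré inequality, $\mu^*$ tends to the uniform density. This proves, in the many-sensor limit, the dispersion observed in [25].

### 4.3. Scalability with respect to parameter and data dimensions

Keep $p=1$ and $\psi\ge0$, but allow a nonlinear reaction. Put $\omega=(\sup R'-\inf R')(t_{\rm pred}-T)$. The comparison principle (A.1) gives $\mu_m\le e^\omega\mu^\circ$. Hence the gain (4.3) is at most $\omega/2$, and (3.8) holds with $\mu_0=(1+\mu^\circ)/2$ and $K=2e^\omega$.

After one solve for $\mu^\circ$, Algorithm 1 needs $\lceil4e^{2\omega}/\varepsilon^2\rceil$ forward solves and as many adjoint solves. This count is independent of the prior, the domain, the velocity, the diffusivity, the size of the target and the number of sensors. The budget $r$ at which the limit becomes accurate does depend on the model.

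## 5. Conclusions

We have determined the optimal goal-oriented EIG of nonlinear infinite-dimensional inverse problems up to $o(1)$, together with the limiting density of optimal sensors and the exact value of sequential design. The density depends only on the prior law of the adjoint state, and it can be computed from a dimension-independent number of samples.

The theorem gives no rate for the $o(1)$ term. It does not cover QoIs that lack an adjoint state, for which estimation at rate $r^{-1/2}$ can be impossible [19]. Nor does it cover constrained states, such as incompressible velocities, for which (A3) fails. These cases remain open.

## Appendix A: Proof of Proposition 4.1

**Model (4.1).** We use three standard facts.

- The semigroup $S(t)$ is positive, preserves constants and integrals, and satisfies $\|S(t)\|_{L^2\to L^\infty}\le Ct^{-n/4}$ for $t\le t_{\rm pred}$ [21].
- It maps $L^2$ into $C(\mathcal D)$ for $t>0$, and it is strongly continuous on $C(\mathcal D)$ [20].
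- A Neumann solution of $w_t=\kappa\Delta w+g$ with $\|g\|_2\le C\|w\|_{H^1}$ that vanishes at some time vanishes at all earlier times [4].

Let $c_-=\inf R'$ and $c_+=\sup R'$. For a potential $c(t,x)\in[c_-,c_+]$, let $U_c(t,s)$ be the propagator of $w_t-\kappa\Delta w+\boldsymbol v\cdot\nabla w=cw$. By the comparison principle, in the order of positive operators,
$$
e^{c_-(t-s)}S(t-s)\le U_c(t,s)\le e^{c_+(t-s)}S(t-s).\tag{A.1}
$$
The adjoint $U_c(t,s)^*$ is injective by the third fact, so $U_c(t,s)$ has dense range in $L^2$. We write $U_m$ for the propagator with $c=R'(u)$.

*Differentiability.* Since $n/4<1$, Duhamel's formula shows that $F$ and $U_c(t,s)$, for $t>s$, take values in $C(\mathcal D)$. It also gives, for $t\in\{T,t_{\rm pred}\}$,
$$
\|U_c(t,0)-U_{c'}(t,0)\|_{L^2\to L^\infty}\le C\sup_s\|c(s)-c'(s)\|_2.
$$
Two solutions satisfy $u'(t)-u(t)=U_c(t,0)(m'-m)$, where $c$ is the divided difference of $R$, and $|c-R'(u)|\le C|u'-u|$. Thus $F$ and $P$ have bounded Lipschitz derivatives, and $DF(m)=U_m(T,0)$.

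*Condition (A1).* Take $\varphi_m=U_m(t_{\rm pred},T)^*\psi$, which is uniformly bounded by (A.1). The remainder in (A1) equals
$$
\int_T^{t_{\rm pred}}\!\!\int\big(U_m(t_{\rm pred},s)^*\psi\big)\big[R(u')-R(u)-R'(u)(u'-u)\big]\,dx\,ds.
$$
Its norm is at most $C\|u'(T)-u(T)\|_2^2$.

*Condition (A2).* Take the Neumann eigenfunctions of $-\Delta$, whose eigenvalues satisfy $1+\lambda_l\asymp l^{2/n}$. The heat kernel bound at time $1/(1+\lambda_l)$ gives $\sum_{j\le l}\chi_j^2\le Cl$.

Duhamel's formula for the heat semigroup and the singular Gronwall inequality give $\|u(t)\|_{H^1}\le Ct^{-1/2}(1+\|m\|_2)$. A second application gives $\|(1-\Delta)^bu(T)\|_2\le C_b(1+\|m\|_2)$ for every $b<1$. This is (A2) with $\gamma=2b/n$.

*Condition (A3).* Factor $U_m(T,0)=U_m(T,T-s)U_m(T-s,0)$. The second factor has dense range in $L^2$, and the first is bounded from $L^2$ to $C(\mathcal D)$. The closure of the range therefore contains $U_m(T,T-s)w$ for every continuous $w$. These functions converge uniformly to $w$ as $s\to0$.

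*Condition (A4).* Consider the set
$$
\mathcal K=\{U_c(t_{\rm pred},0)^*(a^T\psi):|a|=1,\ c_-\le c\le c_+\}.
$$
It is compact in $L^2$. Indeed, along a subsequence the vectors $a$ converge and the potentials converge weak-star. The adjoint solutions converge strongly in space-time $L^2$ by the Aubin–Lions lemma, so their limit solves the limiting equation. Their values at time zero are bounded in $H^1$, and so converge in $L^2$.

By injectivity, $0\notin\mathcal K$. Since the $e_j$ are complete, there is $k$ such that $\sum_{j\le k}\langle w,e_j\rangle^2$ is bounded away from zero on $\mathcal K$. The least singular value of $A_m$ is then bounded below uniformly in $m$. By Cauchy–Binet and the boundedness of $A_m$, the same holds for its $p\times p$ submatrix of largest absolute determinant.

Lipschitz continuity of $DP$ and boundedness of $DF$ now give (A4). All four conditions hold with $\Lambda(m)=\lceil C(1+\|m\|_2)\rceil$. Finally, $|a|\le C|A_m^Ta|\le C'\|a^T\varphi_m\|_1$, which gives (3.8).

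**Model (4.2).** Take $\Lambda(m)=\lceil\exp(C(1+\|m\|_{H^s}))\rceil$. The maximum principle gives $e^{-\|m\|_\infty}\le u\le e^{\|m\|_\infty}$. Elliptic regularity and the algebra property of $H^s$ bound $\|u\|_{H^{s+2}}$ by $\exp(C'(1+\|m\|_{H^s}))$. This gives (A2) in the trigonometric basis.

The equation can be rewritten as $m=\log(1+\Delta u)-\log u$. Expanding the logarithms and integrating by parts identifies
$$
\varphi_m=\Delta(\psi e^{-m}/u)-\psi/u,
$$
which is bounded by $\Lambda(m)$ because $H^s\subset C^2$. The remainder is at most $Ce^{4(\|m\|_\infty+\|m'\|_\infty)}\|u'-u\|_{H^2}^2$. The interpolation inequality
$$
\|w\|_{H^2}^2\le\|w\|_2^{2s/(s+2)}\|w\|_{H^{s+2}}^{4/(s+2)}
$$
then gives (A1), and $\gamma\beta=(s-2)/n>1/2$.

The map $F$ is smooth by the implicit function theorem. Its derivative $DF(m)e=-(-\Delta+e^m)^{-1}(e^mu\,e)$ maps $H^s$ onto $H^{s+2}$, which gives (A3). Since $P$ is linear of rank $p$, (A4) holds with a fixed index set. ∎
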